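# THE COST OF AVOIDING ADJOINTS IN STRUCTURED NONSMOOTH EQUATIONS: EVALUATION COMPLEXITY OF AFFINE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many evaluations of the smooth part $F$ are needed to solve $F(G(q))+\hat G(q)=0$ when the nonsmooth parts are known and $F'$ is known up to a compact error between Hilbert spaces with singular values at most $\sigma_1\ge\sigma_2\ge\dots$. We obtain two answers for affine variational inequalities on polyhedra of arbitrary dimension.

First, let $F'$ be a perturbation of the identity with $\sigma_1\le1/4$. The best average contraction factor that a deterministic method can guarantee over $k$ evaluations is, up to absolute constants, the quadratic mean of $\sigma_1,\dots,\sigma_k$. If $k$ adjoint products are also allowed, it is their geometric mean. On linear equations GMRES attains the geometric mean without adjoints, so the gap is caused by nonsmoothness.

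Second, consider polytopes of bounded diameter, without smallness or monotonicity. For every positive square-summable sequence $(\sigma_j)$, reaching residual $\varepsilon$ without adjoints takes $\varepsilon^{-2+o(1)}$ evaluations in the worst case, even with randomization. With adjoints, $O(\log(1/\varepsilon))$ evaluations suffice if $(\sigma_j)$ decays exponentially.

The upper bounds are attained by hybrid quasi-Newton methods that solve their nonsmooth model equations exactly. For nonlinear $F$ we prove local rates for the linearized methods, under regularity, semismoothness of positive order, and good initial data.

**Key words.** Quasi-Newton methods, adjoint Broyden update, nonsmooth operator equations, normal maps, superlinear convergence, lower complexity bounds

**AMS subject classifications.** 47J25, 49M15, 65J15, 65Y20, 90C33, 90C53, 90C60

## 1. Introduction.

In many nonsmooth problems the nonsmoothness is explicit, whereas each evaluation of the smooth part requires a simulation. This paper determines how many such evaluations are necessary. We consider equations

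$$\text{(P)}\qquad H(q):=F(G(q))+\hat G(q)=0,$$

where $G:Q\to U$ and $\hat G:Q\to V$ are known, $F:U\to V$ is smooth, $Q$ is a Banach space, and $U,V$ are Hilbert spaces. The principal example is Robinson's normal map [19] of a variational inequality. There, $G=\Pi_C$ is the projection onto a closed convex set $C$ and $\hat G=\mathrm{id}-\Pi_C$.

Mannel and Rund [15] apply Broyden's update to $F$ only. They prove local superlinear convergence if the initial error $E_0=B_0-F'(\bar u)$ is small and compact. Thus, in a qualitative sense, nothing is lost by never evaluating $F'$. Their result leaves open how fast the convergence is, how long it takes to set in when $E_0$ is large, and whether another method could do better.

We answer these questions for affine variational inequalities. Suppose that the singular values of $E_0$ are at most $\sigma_1\ge\sigma_2\ge\dots$, and let

$$\mathrm{QM}_k:=\Big(\frac1k\sum_{j=1}^k\sigma_j^2\Big)^{1/2},\qquad \mathrm{GM}_k:=\Big(\prod_{j=1}^k\sigma_j\Big)^{1/k}.$$

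We prove the following.

- **Global rates (Theorem 4.2).** Let $F$ be affine and let the model equations be solvable. Under a global error bound with constant $\kappa$, the hybrid Broyden method with exact model steps reduces the residual by the factor $(2\kappa\,\mathrm{QM}_k)^k$. With one product $F'^*w$ per step the factor is $(2\kappa\,\mathrm{GM}_k)^k$. Neither $q^0$ nor $B_0$ has to be accurate.
- **The optimal rates (Theorem 4.9).** On polyhedra, with $B_0=I$ and $\sigma_1\le1/4$, both rates are optimal among all deterministic methods with the same access to $F$, up to an absolute constant per step. This holds for every such sequence $(\sigma_j)$ and every $k$.
- **An exponential separation (Theorem 4.10).** Let all $\sigma_j$ be positive, however fast they decay. On polytopes of diameter at most five, every randomized method without adjoints needs $\varepsilon^{-2+o(1)}$ evaluations in the worst case to reach residual $\varepsilon$. Here monotonicity is not assumed. Broyden's update needs $O(\varepsilon^{-2})$ evaluations if $\sum\sigma_j^2<\infty$. The adjoint update needs $O(\log(1/\varepsilon))$ if $\sigma_j=e^{-j}$.
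- **Nonlinear $F$ (Theorem 4.3).** Near a regular solution, for small $E_0$ and semismoothness of positive order, we obtain explicit rates in terms of $\mathrm{QM}_k$ for the method of [15] and in terms of $\mathrm{GM}_k$ for its adjoint counterpart.

Without constraints there is no gap between the two kinds of access. For $(I+K)u=f$ with $\|K\|\le1/4$, GMRES reduces the residual by $(\frac43\mathrm{GM}_k)^k$ in $k$ steps and uses no adjoints [16]. If $K$ has rank one, it terminates after two steps. With a known polyhedral constraint, two steps still suffice if adjoints are available. If they are not, no deterministic method can guarantee more than $(c\sigma_1/\sqrt k)^k$.

We count only accesses to $F$ and $F'^*$. Work on the known model equations is free, although it can be hard in the nonmonotone case. The polytopes in the lower bounds depend on $k$ or $\varepsilon$.

We now relate these results to earlier work. Quasi-Newton approximations of the smooth part appear in [10, 1] for generalized equations and in [8] for polyhedral normal maps. For smooth equations, bounds for Broyden's method by averages of singular values go back to Griewank [4]; see [13] for explicit finite-dimensional rates. The adjoint update is due to Schlenkrich, Griewank and Walther [20]. Its finite-dimensional r-order is determined in [5]. On smooth affine problems it is related to GMRES and has a transpose-free variant [6]. Theorem 4.9 shows that no deterministic transpose-free variant can retain its rate on (P).

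The lower bounds are our main contribution. The value of transposes has recently been studied for linear systems [3] and for low-rank approximation [7]. The hard systems in [3] are orthogonal matrices, whose distance from the identity has no spectral decay. The rank-one matrices $K$ in [7] are hard to recover, but $(I+K)u=f$ is easy to solve. Kornowski and Shamir [12] prove a deterministic $\varepsilon^{-2}$ bound for linear separability with one-sided access. Two-sided bounds for matrix games are given in [11, 12, 21], and the methods in [11] also learn a low-rank model of the unknown matrix. To our knowledge, none of these works yields a separation under prescribed spectral decay, or a polynomial lower bound for solving problems whose unknown part has fixed rank. Borrowed proof ideas are credited where they are used.

Section 2 provides auxiliary results. Section 3 states the algorithm, the assumptions and the model of computation. Section 4 contains the upper and lower bounds, and section 5 lists open questions.

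## 2. Preliminaries.

Throughout this section $U$ and $V$ are real Hilbert spaces.

### 2.1. Notation.

We write $ab^*$ for the operator $x\mapsto(b,x)\,a$ and $\|\cdot\|_F$ for the Hilbert–Schmidt norm. The $j$-th largest singular value of $E$ is $\operatorname{sv}_j(E)$. For a finite set $\mathcal V$, the standard basis vectors of $\mathbb R^{\mathcal V}$ are $\mathbf 1_v$ and $\|\cdot\|_1$ is the $\ell^1$ norm. Unmarked norms on finite-dimensional spaces are Euclidean.

The letter $\sigma$ always denotes a nonincreasing null sequence with $\sigma_1>0$. An operator $E$ is *dominated by $\sigma$* if it is compact and $\operatorname{sv}_j(E)\le\sigma_j$ for all $j$.

### 2.2. Singular values and rank-one updates.

In the next two lemmas $E_j\in\mathcal L(U,V)$, the operator $E_0$ is dominated by $\sigma$, each $v_j\in U$ has norm one or zero, and
$$z_j:=E_jv_j-n_j\qquad\text{with}\qquad\|n_j\|\le\rho_j .$$
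The directions $v_j$ are arbitrary. The first lemma is a form of the classical Frobenius norm argument, cf. [4].

**Lemma 2.1.** *If $E_{j+1}=E_j-z_jv_j^*$ for all $j<k$, then*
$$\Big(\sum_{j<k}\|z_j\|^2\Big)^{1/2}\le\sqrt k\,\mathrm{QM}_k+2\Big(\sum_{j<k}\rho_j^2\Big)^{1/2}.$$

*Proof.* We have $E_j=E_0R_j+N_j$, where $R_0=I$, $N_0=0$, and
$$R_{j+1}=R_j(I-v_jv_j^*),\qquad N_{j+1}=N_j(I-v_jv_j^*)+n_jv_j^*.$$
Let $p_j:=R_jv_j$. Since $p_jp_j^*=R_jR_j^*-R_{j+1}R_{j+1}^*$, the operator $P:\mathbb R^k\to U$ with columns $p_0,\dots,p_{k-1}$ has norm at most one. Hence
$$\sum_{j<k}\|E_0p_j\|^2=\|E_0P\|_F^2\le\sum_{i\le k}\sigma_i^2 .$$
Moreover, $\|N_{j+1}\|_F^2\le\|N_j\|_F^2-\|N_jv_j\|^2+\rho_j^2$, so $\sum_{j<k}\|N_jv_j\|^2\le\sum_{j<k}\rho_j^2$. The claim follows from $z_j=E_0p_j+N_jv_j-n_j$. ∎

**Lemma 2.2.** *Let $w_j:=z_j/\|z_j\|$, with $w_j:=0$ if $z_j=0$. Suppose that $E_{j+1}=(I-w_jw_j^*)E_j+w_jd_j^*$ with $\|d_j\|\le\rho_j$ for all $j<k$. Then:*

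*1) If all $\rho_j$ vanish, then $\prod_{j<k}\|z_j\|\le\mathrm{GM}_k^k$.*

*2) If $\sigma_k>0$, then $\prod_{j<k}\max\{\|z_j\|,\sigma_k\}\le(2\,\mathrm{GM}_k)^k\prod_{j<k}(1+\rho_j/\sigma_k)^2$.*

*Proof.* **Proof of 1):** We may assume that no $z_j$ vanishes. By induction, the $w_j$ are orthonormal and $z_j$ is the component of $E_0v_j$ orthogonal to $E_0v_0,\dots,E_0v_{j-1}$. The product is therefore the volume of the parallelepiped spanned by $E_0v_0,\dots,E_0v_{k-1}$. This volume is at most $\sigma_1\cdots\sigma_k$.

**Proof of 2):** Let $\tau:=\sigma_k$. Write $E_0=X_0+Y_0$, where $X_0$ consists of the first $k$ terms of the singular value expansion. Define
$$X_{j+1}:=(I-w_jw_j^*)X_j+w_jd_j^*,\qquad Y_{j+1}:=(I-w_jw_j^*)Y_j .$$
Then $E_j=X_j+Y_j$, $\|Y_j\|\le\tau$, and $X_j$ has finite rank. Put
$$\Delta_j:=\det(I+\tau^{-2}X_j^*X_j)\ge1,\qquad S_j:=(I+\tau^{-2}X_jX_j^*)^{-1}.$$

Let $z_j\ne0$. Then $X_{j+1}^*X_{j+1}=X_j^*X_j-X_j^*w_jw_j^*X_j+d_jd_j^*$. We apply the rank-one determinant formula twice and use $X_j(\tau^2I+X_j^*X_j)^{-1}X_j^*=I-S_j$. This gives
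$$\Delta_{j+1}\le\Delta_j\,(w_j,S_jw_j)\,(1+\rho_j^2/\tau^2).$$
We can write $z_j=X_jv_j+\tau b$ with $\|b\|\le1+\rho_j/\tau$. The operator $R:=[X_j,\ \tau I]$ satisfies $RR^*=\tau^2S_j^{-1}$, so $R^*S_jR\le\tau^2I$. Hence $(z_j,S_jz_j)\le2\tau^2(1+\rho_j/\tau)^2$. Since also $S_j\le I$, we obtain
$$\Delta_{j+1}\le\Delta_j\,\frac{2\tau^2(1+\rho_j/\tau)^4}{\max\{\|z_j\|,\tau\}^2}.$$
This is trivially true for $z_j=0$ as well. Multiply these inequalities and use $\Delta_k\ge1$ and $\tau^{2k}\Delta_0\le\prod_{i\le k}(\tau^2+\sigma_i^2)\le2^k\,\mathrm{GM}_k^{2k}$. ∎

### 2.3. Lipschitz mappings as projections onto polytopes.

The next lemma turns Lipschitz fixed-point problems into affine variational inequalities.

**Lemma 2.3.** *Let $W,Y$ be Euclidean spaces and let $S\subset\{t\in W:\|t\|\le4\}$ be finite and nonempty. Let $g:S\to Y$ be bounded by $1/4$ and have Lipschitz constant $1/4$. Regard $W$ as the first factor of $U:=W\times Y\times\mathbb R$, and define*
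$$\varphi(t):=\Big(\tfrac t2,\ g(t),\ \sqrt{25+\|t\|^2/4-\|g(t)\|^2}\Big),\qquad C:=\operatorname{conv}\varphi(S).$$
*Then:*

*1) $\operatorname{diam}C\le5$, and $\Pi_C(t)=\varphi(t)$ for all $t\in S$.*

*2) If $q\in U$ and $\Pi_C(q)$ is a convex combination of points $\varphi(t_i)$ with positive weights, then $\|t_i-t\|\le10\|q-t\|$ for all $i$ and all $t\in S$.*

*Proof.* **Proof of 1):** Write $\varphi(t)=(t/2,y(t))$. The radicand has Lipschitz constant $17/8$ and exceeds $24$, so the last component has Lipschitz constant at most $1/4$. Thus
$$\|y(t')-y(t)\|^2\le\tfrac18\|t'-t\|^2,\qquad\|\varphi(t')-\varphi(t)\|\le\tfrac58\|t'-t\|,$$
which bounds the diameter. Since $\|y(t)\|^2-\|t/2\|^2$ is constant,
$$\big(t-\varphi(t),\varphi(t')-\varphi(t)\big)=\tfrac12\|y(t')-y(t)\|^2-\tfrac18\|t'-t\|^2\le-\tfrac1{16}\|t'-t\|^2.\tag{2.1}$$
This proves $\Pi_C(t)=\varphi(t)$.

**Proof of 2):** Let $n:=q-\Pi_C(q)$. The functional $(n,\cdot)$ attains its maximum over $C$ at $\Pi_C(q)$, hence at each $\varphi(t_i)$. By (2.1) and the nonexpansiveness of $\mathrm{id}-\Pi_C$,
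$$\tfrac1{16}\|t_i-t\|^2\le\big(t-\varphi(t)-n,\ \varphi(t)-\varphi(t_i)\big)\le\tfrac58\|q-t\|\,\|t_i-t\|.\qquad∎$$

### 2.4. A mapping that leads to the end of a path.

The following construction adapts the mappings without approximate fixed points of Lin and Sternfeld [14].

**Lemma 2.4.** *Let a finite directed graph on $\mathcal V$ be the disjoint union of a path from $o$ to $\omega$ with at least three edges and of cycles with at least four edges each. Let $\mathcal C$ be the set of nonnegative $y\in\mathbb R^{\mathcal V}$ whose support is contained in an edge. There is a mapping $\Psi:\mathcal C\to\mathcal C$ with $\|\Psi\|_1\le1$ and an absolute Lipschitz constant in $\|\cdot\|_1$ such that*
$$\|\Psi(y)-y\|_1<\tfrac18\quad\Longrightarrow\quad\Psi(y)=\mathbf 1_\omega .$$

*Proof.* The set $\Sigma:=\{p\in\mathcal C:\|p\|_1=1\}$ is a geometric copy of the graph. Give each edge length one and let $\operatorname{dist}$ be the resulting path metric. Let $p\oplus s$ be the point reached from $p$ by moving the signed distance $s$, stopping at the ends of the path. Put
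$$m(p):=\min\{1,(\operatorname{dist}(p,\mathbf 1_o)-1)_+\},$$
which equals one on the cycles. For $y=\varrho p$ with $p\in\Sigma$, $\varrho\ge0$ and $\tau:=8\varrho-1$, define
$$\Psi(y):=\begin{cases}\mathbf 1_o,&\tau\le0,\\(1-\tau m(p))\,\mathbf 1_o,&0\le\tau\le1,\\(1-(2-\tau)m(p))\,(p\oplus(-2)),&1\le\tau\le2,\\p\oplus\min\{3\tau-8,1\},&\tau\ge2.\end{cases}\tag{2.2}$$
The cases agree at $\tau=1$ because $m(p)<1$ implies $p\oplus(-2)=\mathbf 1_o$.

We always have $\|p-p'\|_1\le2\operatorname{dist}(p,p')$. If $\|p-p'\|_1<2$, then the supports meet and $\operatorname{dist}(p,p')\le\|p-p'\|_1$. Hence the bounded expression (2.2) is Lipschitz in $(\tau,p)$ with an absolute constant. The mapping $y\mapsto p$ is Lipschitz for $\varrho\ge1/16$, and $\Psi$ is constant for $\varrho\le1/8$. This proves the Lipschitz property.

Let $D:=\|\Psi(y)-y\|_1$ and suppose that $\Psi(y)\ne\mathbf 1_\omega$. There are three cases.

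- If $\varrho\ge1/2$, then $\Psi(y)=p\oplus1$ and the move has full length. Thus $1\le\|p\oplus1-p\|_1\le D+|1-\varrho|\le2D$.
- If $\varrho<1/2$ and $\|\Psi(y)\|_1=1$, then $D\ge1/2$.
- Otherwise $0<\tau<2$ and $m(p)>0$. The support of $p$ is then disjoint from those of $\mathbf 1_o$ and $p\oplus(-2)$, so $D\ge\varrho>1/8$. ∎

## 3. Problem setting, hybrid methods, main assumptions, consequences.

### 3.1. Problem setting and algorithm.

We consider (P) with a Banach space $Q$ and Hilbert spaces $U,V$. We call $H$ a *normal map* if $Q=U=V$, $G=\Pi_C$ and $\hat G=\mathrm{id}-\Pi_C$ for a nonempty closed convex set $C$. Its zeros $q$ correspond, through $u=\Pi_C(q)$ and $q=u-F(u)$, to the solutions of
$$u\in C,\qquad(F(u),v-u)\ge0\quad\text{for all }v\in C.$$

The algorithm offers an exact step (E) or a linearized step (L), and Broyden's update (B) or the adjoint update (A). Both choices are fixed for the whole run.

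**Algorithm 1: Hybrid quasi-Newton method**

Input: $q^0\in Q$ and $B_0\in\mathcal L(U,V)$. For $k=0,1,2,\dots$ do:

1. If $H(q^k)=0$, stop. Let $u^k:=G(q^k)$.
2. Take one of the following steps.
   - **(E)** Find $p^k$ with $F(u^k)+B_k(G(p^k)-u^k)+\hat G(p^k)=0$. Let $q^{k+1}:=p^k$ if $\|H(p^k)\|\le\|H(q^k)\|$, and $q^{k+1}:=q^k$ otherwise.
   - **(L)** Choose generalized differentials $M_k\in\partial G(q^k)$ and $\hat M_k\in\partial\hat G(q^k)$. Let $q^{k+1}:=p^k:=q^k-(B_kM_k+\hat M_k)^{-1}H(q^k)$.
3. Let $s^k:=G(p^k)-u^k$ and $r^k:=B_ks^k-F(G(p^k))+F(u^k)$.
4. If $r^k=0$, let $B_{k+1}:=B_k$. Otherwise let $w_k:=r^k/\|r^k\|$ and use one of the following updates.
   - **(B)** $B_{k+1}:=B_k-r^k(s^k)^*/\|s^k\|^2$.
   - **(A)** $B_{k+1}:=B_k+w_k\big(F'(G(p^k))^*w_k-B_k^*w_k\big)^*$.

After termination we continue $(q^k)$ as a constant sequence. Each iteration needs one new evaluation of $F$, and (A) needs one adjoint product in addition. The combination (L, B) is the method of [15] with the classical Broyden parameter. The model equation in (E) follows [10], and (A) is an adjoint Broyden update in the sense of [20].

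### 3.2. Main assumptions and consequences.

The global results use the first of two assumptions.

**Assumption 3.1.** $F$ is continuous and affine, $B_0-F'$ is dominated by $\sigma$, and the equations that arise in step (E) are solvable.

**Lemma 3.2.** *Let $H$ be a normal map with continuous affine $F$, and let $B_0-F'$ be dominated by $\sigma$. Then Assumption 3.1 holds in each of the following cases: 1) $C$ is compact; 2) $C$ is bounded and $B_0=\gamma I$ with $\gamma>0$; 3) $B_0=I$ and $\sigma_1\le1/4$.*

*Proof.* Let $F_k(u):=F(u^k)+B_k(u-u^k)$, and put $\gamma:=1$ in 1) and 3). It suffices to find a fixed point $u\in C$ of $u\mapsto\Pi_C(u-F_k(u)/\gamma)$, because then $p^k=u-F_k(u)$ solves the equation. In 1) and 2), Schauder's theorem applies; for 2) note that $B_k-B_0$ has finite rank. In 3), both updates multiply $B_k-F'$ by an orthogonal projector. Hence $\|B_k-I\|\le2\sigma_1\le1/2$, and the mapping is a contraction. ∎

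The second assumption is a quantitative version of [15, Assumption 3.3].

**Assumption 3.3.** There are $\bar q$ with $H(\bar q)=0$ and constants $L\ge1$, $\eta\in(0,1]$, $\delta_0>0$ with the following properties, where $\bar u:=G(\bar q)$.

- $F$ is Fréchet differentiable for $\|u-\bar u\|<L\delta_0$, with $\|F'(\bar u)\|\le L$ and $\|F'(u)-F'(\bar u)\|\le L\|u-\bar u\|^\eta$.
- For $\|q-\bar q\|<\delta_0$ the sets $\partial G(q)$ and $\partial\hat G(q)$ are nonempty, and $\|G(q)-\bar u\|\le L\|q-\bar q\|$.
- For these $q$ and all $M\in\partial G(q)$, $\hat M\in\partial\hat G(q)$, we have $\|M\|\le L$, the operator $F'(\bar u)M+\hat M$ has an inverse of norm at most $L$, and
$$\|G(q)-\bar u-M(q-\bar q)\|+\|\hat G(q)-\hat G(\bar q)-\hat M(q-\bar q)\|\le L\|q-\bar q\|^{1+\eta}.$$

### 3.3. Counting evaluations.

A *method* for normal maps knows $U$, $C$, $B_0$ and $\sigma$. It evaluates $F$ at a bounded number of adaptively chosen points of $U$, performs arbitrary computations in exact arithmetic, and returns a point $q$. A *method with adjoints* may also request products $F'^*w$. A *randomized* method depends measurably on its answers and on an independent random seed.

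In our lower bounds without adjoints, $F$ is linear. A product $F'v$ is then an evaluation of $F$, so these bounds also cover transpose-free Newton–Krylov methods.

## 4. Convergence and complexity analysis.

**Notation 4.1.** Let $E_k:=B_k-F'(\bar u)$, where $F'(\bar u)$ means $F'$ for affine $F$. Put
$$v_k:=\frac{s^k}{\|s^k\|},\qquad z_k:=\frac{r^k}{\|s^k\|},\qquad n_k:=E_kv_k-z_k,\qquad d_k:=\big(F'(G(p^k))-F'(\bar u)\big)^*w_k,$$
where quotients $0/0$ are zero. Then (B) and (A) take the forms in Lemmas 2.1 and 2.2. For affine $F$ we have $n_k=0$ and $d_k=0$.

### 4.1. Upper bounds.

**Theorem 4.2.** *Let Assumption 3.1 hold and run Algorithm 1 with step (E) from any $q^0$. Let $\mu_k:=\mathrm{QM}_k$ for (B) and $\mu_k:=\mathrm{GM}_k$ for (A). Then for all $k\ge1$:*

*1) If $G(Q)$ is bounded, then $\|H(q^k)\|\le\mu_k\operatorname{diam}G(Q)$.*

*2) If there are $\bar u\in U$ and $\kappa>0$ with*
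$$\|G(q)-\bar u\|\le\kappa\|H(q)\|\qquad\text{for all }q\in Q,\tag{4.1}$$
*then $\|H(q^k)\|\le(2\kappa\mu_k)^k\|H(q^0)\|$.*

*Proof.* We may assume that the algorithm has not stopped before iteration $k$. The model equation gives $H(p^j)=-r^j$, so $\|H(p^j)\|=\|z_j\|\,\|s^j\|$. Moreover,
$$\prod_{j<k}\|z_j\|\le\mu_k^k .$$
For (B) this follows from Lemma 2.1 and the inequality of arithmetic and geometric means. For (A) it is Lemma 2.2 1).

**Proof of 1):** Some $j<k$ satisfies $\|z_j\|\le\mu_k$, and $\|H(q^k)\|\le\|H(p^j)\|$.

**Proof of 2):** Let $a:=\|H(p^j)\|$ and $b:=\|H(q^j)\|>0$. By (4.1), $a\le\kappa\|z_j\|(a+b)$. Therefore
$$\|H(q^{j+1})\|=\min\{a,b\}\le\frac{2ab}{a+b}\le2\kappa\|z_j\|\,\|H(q^j)\|.$$
Multiplying over $j<k$ yields the claim. ∎

We turn to nonlinear $F$ and write $e_k:=\|q^k-\bar q\|$.

**Theorem 4.3.** *Let Assumption 3.3 hold, and let $E_0$ be dominated by $\sigma$ with $\sigma_1\le1/(16L^2)$. There are $\delta,\Lambda>0$, depending only on $L,\eta,\delta_0$, such that for $e_0\le\delta$ Algorithm 1 with step (L) is well-defined and satisfies $e_{k+1}\le e_k/2$. Moreover, for all $k\ge1$:*

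*1) With (B), $\ e_k\le\Lambda^k\big(\mathrm{QM}_k+e_0^\eta/\sqrt k\big)^k\,e_0$.*

*2) With (A) and $\sigma_k>0$, $\ e_k\le(\Lambda\,\mathrm{GM}_k)^k\,e_0\prod_{j<k}(1+\Lambda e_j^\eta/\sigma_k)^3$.*

*Proof.* All constants in $O(\cdot)$ depend only on $L$ and $\eta$. Suppose that $e_k\le\delta<\delta_0$ and $\|E_k\|\le1/(8L^2)$. Let
$$\bar M:=F'(\bar u)M_k+\hat M_k,\qquad R:=H(q^k)-\bar M(q^k-\bar q).$$
Assumption 3.3 gives $\|R\|=O(e_k^{1+\eta})$. By Banach's lemma, $\tilde M:=\bar M+E_kM_k$ has an inverse of norm at most $2L$. From
$$q^{k+1}-\bar q=\tilde M^{-1}\big(E_kM_k(q^k-\bar q)-R\big)$$
we obtain $e_{k+1}\le e_k/4+O(e_k^{1+\eta})\le e_k/2$ for small $\delta$.

The mean value inequality now shows that $\|n_k\|$ and $\|d_k\|$ are at most $\rho_k:=L^{1+\eta}e_k^\eta$. Both updates therefore satisfy $\|E_{k+1}\|\le\|E_k\|+\rho_k$. For small $\delta$ we have $\sum_{j\le k}\rho_j\le1/(16L^2)$, which closes the induction.

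To sharpen the estimate, observe that
$$\bar M(q^{k+1}-\bar q)=-R-E_kM_k(q^{k+1}-q^k),$$
$$\|M_k(q^{k+1}-q^k)-s^k\|\le2Le_{k+1}+Le_k^{1+\eta},\qquad\|E_ks^k\|\le2L(\|z_k\|+\rho_k)e_k .$$
Hence $e_{k+1}\le e_{k+1}/4+O\big((\|z_k\|+\rho_k)e_k\big)$, that is,
$$e_{k+1}=O\big((\|z_k\|+\rho_k)e_k\big).$$
Part 1) follows from Lemma 2.1, the inequality of arithmetic and geometric means, and $\sum_j\rho_j^2=O(e_0^{2\eta})$. Part 2) follows from Lemma 2.2 2) and $\|z_j\|+\rho_j\le\max\{\|z_j\|,\sigma_k\}(1+\rho_j/\sigma_k)$. ∎

For the usual decay laws the product in 2) is of lower order.

**Corollary 4.4.** *In Theorem 4.3 use (A), and let $b,c,p>0$. Then:*

*1) If $\sigma_j=cj^{-p}$, then $e_k^{1/k}=O(\mathrm{GM}_k)=O(k^{-p})$.*

*2) If $\sigma_j=c\exp(-bj^p)$, then $e_k\le\mathrm{GM}_k^{(1-o(1))k}$.*

*Proof.* Suppose that $e_j\le\exp(-c'j^a)$ for large $j$, with $c'>0$ and $a\ge1$. This is true for $a=1$. Let $\ell:=\log(1/\sigma_k)$. In the logarithm of the product in Theorem 4.3 2), the first $O(\ell^{1/a})$ terms are $O(\ell)$ and the remaining terms have a bounded sum. The logarithm is thus $O(\ell^{1+1/a})$.

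In case 1) this is $o(k)$, which proves the claim. In case 2) we have $k\log(1/\mathrm{GM}_k)\sim bk^{p+1}/(p+1)$. The claim follows if $p<a$, and we may then take $a=p+1$. Decreasing $p$ gives a larger sequence with the same first term. We can therefore apply this argument successively to the exponents $\frac12,1,\frac32,\dots$ below $p$, and finally to $p$. ∎

**Remark 4.5.** If $F$ is affine and $F'$ is self-adjoint, then $F'^*w=F(u+w)-F(u)$ costs one evaluation. For example, consider minimizing $\frac12\|Su-y\|^2+\frac\gamma2\|u\|^2$ over a bounded closed convex set $C$, with compact $S$ and $\gamma>0$. Strong monotonicity gives (4.1) with $\kappa=1/\gamma$. With $B_0=\gamma I$, the combination (E, A) reduces the residual by $\prod_{j\le k}\big(2\operatorname{sv}_j(S)^2/\gamma\big)$ using $2k+1$ gradients. This holds for every such $C$ and every starting point.

### 4.2. Lower bounds.

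We first construct the hard problems and then state the main results.

#### 4.2.1. Preliminaries.

Let $\mathcal P(\sigma)$ be the class of normal maps on Euclidean spaces of any dimension for which $C$ is a polyhedron, $B_0=I$, and $F(u)=u+Ku-f$ with $K$ dominated by $\sigma$. Then $H(q)=q+K\Pi_C(q)-f$. If $\sigma_1\le1/4$, there is a unique zero $\bar q$, and
$$\|H(q)\|\ge\tfrac34\|q-\bar q\|\qquad\text{for all }q.\tag{4.2}$$

The first construction is a resisting oracle in the sense of [18]. Since the method knows $C$, the polytope has to be fixed before the run. We make it contain a tree of possible continuations.

**Lemma 4.6.** *Let $\sigma_1\le1/4$ and $k\ge1$. There is a polytope $C$ with the following property. For every deterministic method without adjoints that uses $k$ evaluations, there is a problem in $\mathcal P(\sigma)$ on $C$, with $f=0$, for which the output $q$ satisfies*
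$$\|H(q)\|\ge(\mathrm{QM}_k/4000)^k\,\|H(0)\|>0.$$

*Proof.* **Step 1: The polytope.** Let $m:=\mathrm{QM}_k$, $\theta:=m/1000$ and $W:=\mathbb R^k$. We have $\sum_{i\le k}\lfloor4\sigma_i^2/m^2\rfloor\ge3k\ge k+1$. Hence we can choose standard basis vectors $a_1,\dots,a_{k+1}\in W$ such that the $i$-th basis vector occurs at most $4\sigma_i^2/m^2$ times. The matrix $A:=[a_1,\dots,a_{k+1}]$ satisfies $\operatorname{sv}_i(A)\le2\sigma_i/m$.

Let $\mathcal T$ be the set of words of length at most $k+1$ over $\{1,2,3,4\}$, including the empty word, and let $Y:=\mathbb R^{\mathcal T}$. Denote by $\nu|l$ the prefix of $\nu$ of length $l$. Define
$$t_\nu:=\sum_{l=1}^{|\nu|}\theta^l\nu_la_l,\qquad g(t_\nu):=\frac1{16}\sum_{l=0}^{|\nu|}\theta^l\,\mathbf 1_{\nu|l}.$$
If two words $\mu,\nu$, padded with zeros, first differ at position $l$, then $\|t_\mu-t_\nu\|\ge\theta^l/2$ and $\|g(t_\mu)-g(t_\nu)\|\le\theta^l/8$. So Lemma 2.3 applies to $S:=\{t_\nu:\nu\in\mathcal T\}$ and provides $U$ and $C$.

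We will take $K(t,y,h):=-Jy$ with a linear mapping $J:Y\to W$. Then
$$H(t_\nu)=t_\nu-Jg(t_\nu).\tag{4.3}$$

**Step 2: The answers.** We construct words $\nu^j$ of length $j$, subspaces $L_j\subset Y$ with orthogonal projectors $P_j$, and operators $J_j=\sum_{l\le j}x_ly_l^*$ such that
$$\sum_{\mu\text{ has prefix }\nu^j}\|P_j\mathbf 1_\mu\|^2\le\tfrac23,\qquad J_j\,g(t_{\nu^j})=t_{\nu^j}.\tag{4.4}$$
The sum includes $\mu=\nu^j$. For $j=0$ take the empty word, $L_0=\{0\}$ and $J_0=0$.

For $1\le j\le k$, let $v_j$ be the $Y$-component of the $j$-th evaluation point. Put
$$L_j:=L_{j-1}+\operatorname{span}\{\mathbf 1_{\nu^{j-1}},v_j\},\qquad\beta_jy_j:=(I-P_{j-1})\mathbf 1_{\nu^{j-1}},$$
where $\|y_j\|=1$ and $\beta_j>0$. By (4.4), $\beta_j\ge1/\sqrt3$.

The dimension has grown by at most two. The sum of $\|P_j\mathbf 1_\mu\|^2$ over all $\mu$ with prefix $\nu^{j-1}$ is therefore at most $8/3$. So one of the four one-letter extensions $\nu^j$ of $\nu^{j-1}$ satisfies the inequality in (4.4). Let $\iota_j$ be its last letter, and define
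$$b_j:=\beta_j+\theta\,(y_j,\mathbf 1_{\nu^j})\ge\tfrac12,\qquad x_j:=\frac\theta{b_j}\big(16\,\iota_ja_j-J_{j-1}\mathbf 1_{\nu^j}\big).\tag{4.5}$$
Since $y_j\perp L_{j-1}$, we have $(y_j,g(t_{\nu^j}))=\theta^{j-1}b_j/16$. Consequently,
$$J_jg(t_{\nu^j})=t_{\nu^{j-1}}+\frac{\theta^j}{16}J_{j-1}\mathbf 1_{\nu^j}+\frac{\theta^{j-1}b_j}{16}x_j=t_{\nu^{j-1}}+\theta^j\iota_ja_j=t_{\nu^j}.$$
We answer the evaluation as if $J=J_j$.

After the method has returned $q$, we carry out the construction once more with $v_{k+1}:=0$. This time we ignore the inequality in (4.4) and allow either $\iota_{k+1}=1$ or $\iota_{k+1}=4$. Let $J:=J_{k+1}$. The vectors $y_l$ are orthonormal, and $y_l\perp v_j$ for $l>j$. Thus both choices of $J$ agree with all answers.

**Step 3: The singular values.** The matrix $\big((y_l,\mathbf 1_{\nu^j})\big)_{l,j=1}^{k+1}$ has norm at most one. Its entries with $l\ge j+2$ vanish because $\mathbf 1_{\nu^j}\in L_{j+1}$. Removing its diagonal and subdiagonal shows that its strictly upper triangular part $R$ satisfies $\|R\|\le3$.

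With $X:=[x_1,\dots,x_{k+1}]$ and $D:=\operatorname{diag}(\theta/b_j)$, formula (4.5) reads
$$X(I+RD)=16\,A\operatorname{diag}(\iota_j)\,D .$$
Since $\|D\|\le2\theta$ and $\|(I+RD)^{-1}\|\le2$, we obtain
$$\operatorname{sv}_i(K)=\operatorname{sv}_i(X)\le256\,\theta\operatorname{sv}_i(A)\le\sigma_i .$$

**Step 4: The error.** By (4.3) and (4.4), the zero of $H$ is $t_{\nu^{k+1}}$. The two possible zeros are $3\theta^{k+1}$ apart. By (4.2), one of the two problems has $\|H(q)\|\ge\theta^{k+1}$. Finally, $y_1=\mathbf 1_{\nu^0}$ and $b_1=1$, so $H(0)=-x_1/16=-\theta\iota_1a_1$. Hence $\|H(q)\|\ge\frac14\theta^k\|H(0)\|>0$, which implies the claim. ∎

The second construction hides the solution at the end of a long path, as in [9]. Here the method observes arbitrary linear combinations of the hidden data, and the rank has to stay fixed.

Fix integers $d,N\ge2$ and let $\mathcal V:=\{1,\dots,N\}\times\{0,1,2,3\}$. The *parity* of $(i,l)$ is that of $l$. By a volume argument there are unit vectors $\zeta_v\in\mathbb R^d$, $v\in\mathcal V$, with mutual distances at least
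$$\delta:=c_dN^{-1/(d-1)},\qquad0<c_d\le1 .$$
Put $\zeta_i:=\zeta_{(i,0)}$ and $\zeta_0:=0$. Define $Z:\mathbb R^{\mathcal V}\to\mathbb R^d\times\mathbb R^d$ by $Z\mathbf 1_v:=(\zeta_v,0)$ for even $v$ and $Z\mathbf 1_v:=(0,\zeta_v)$ for odd $v$.

For a permutation $\pi$ of $\{1,\dots,N\}$, let $\operatorname{suc}(i):=\pi(i)$ and $\operatorname{pre}(i):=\pi^{-1}(i)$, except that $\operatorname{suc}(\pi^{-1}(1)):=0$ and $\operatorname{pre}(1):=0$. The *graph of $\pi$* has the edges
$$(i,0)\to(i,1)\to(i,2)\to(i,3),\qquad(i,3)\to(\operatorname{suc}(i),0)\ \text{ if }\operatorname{suc}(i)\ne0 .$$
It is of the type in Lemma 2.4, with $o=(1,0)$ and $\omega=(\pi^{-1}(1),3)$.

The *record* of $i$ is $(\zeta_{\operatorname{pre}(i)},\zeta_{\operatorname{suc}(i)})\in\mathbb R^{2d}$. Let $A_\pi:\mathbb R^{\mathcal V}\to\mathbb R^{2d}\times\mathbb R^{2d}$ be the matrix whose column $(i,l)$ contains the record of $i$ in the factor given by the parity of $l$, and zero in the other factor. We call $A$ *admissible for $\pi$* if every column of $A-A_\pi$ has norm at most $\delta/16$.

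**Lemma 4.7.** *There are mappings $T:\mathbb R^{6d}\to\mathbb R^{2d}$ and $\chi:\mathbb R^{6d}\to(\mathbb R^{\mathcal V},\|\cdot\|_1)$, independent of $\pi$, with $\|T\|\le1$, $\|\chi\|_1\le2$ and Lipschitz constants $O(\delta^{-2})$, such that the following holds. If $A$ is admissible for $\pi$, then $\Phi_A(t):=(T(t),A\chi(t))$ satisfies*
$$\|t-\Phi_A(t)\|\le c_1\delta\quad\Longrightarrow\quad\Phi_A(t)=\bar t:=(Z\mathbf 1_\omega,A\mathbf 1_\omega).$$
*Here $c_1>0$ and the constant in $O(\cdot)$ are absolute.*

*Proof.* Write $t=(x,w)\in\mathbb R^{2d}\times\mathbb R^{4d}$.

**Step 1: Decoding.** For $v\in\mathcal V$, let $x_{[v]}\in\mathbb R^d$ be the half of $x$ that belongs to the parity of $v$. Put
$$\xi_v(x):=\Big(\|x_{[v]}\|-\tfrac2\delta\big\|x_{[v]}-\|x_{[v]}\|\zeta_v\big\|\Big)_+,\qquad\chi_v(x):=\min\{1,(32\xi_v(x)-1)_+\},$$
and $\chi(t):=\chi(x)$. At most one $\xi_v(x)$ of each parity is positive. Hence $\xi$ and $\chi$ have Lipschitz constants $O(1/\delta)$ into $\ell^1$.

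Let $\mathcal C_\pi$ and $\Psi_\pi$ be the set and the mapping of Lemma 2.4 for the graph of $\pi$. Then $\xi(Zy)=y$ for $y\in\mathcal C_\pi$. Define
$$P_\pi(x)_v:=\Big(\xi_v(x)-\sum_{v'\ne v,\ v'\text{ not adjacent to }v}\xi_{v'}(x)\Big)_+ .$$
The mapping $P_\pi$ takes values in $\mathcal C_\pi$, has Lipschitz constant $O(1/\delta)$, and satisfies $P_\pi(Zy)=y$ on $\mathcal C_\pi$. Thus $T_\pi:=Z\circ\Psi_\pi\circ P_\pi$ is bounded by one and has Lipschitz constant $O(1/\delta)$.

**Step 2: Locality.** We claim that
$$\|(A_\pi-A_{\pi'})\chi(x)\|<\delta\quad\Longrightarrow\quad T_\pi(x)=T_{\pi'}(x).\tag{4.6}$$
If all $\xi_v(x)$ are at most $1/16$, then both values equal $Z\mathbf 1_o$. Otherwise let $v=(i,l)$ maximize $\xi_v(x)$. Then $\chi_v(x)=1$, and the other entries of $\chi(x)$ of this parity vanish. Distinct records are at least $\delta$ apart, so $i$ has the same record under $\pi$ and $\pi'$.

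This record determines the walks of three steps from $v$ in both directions. In particular it determines $P_\pi(x)$, which is zero or has $v$ in its support. The first two edges of the path do not depend on $\pi$. Hence, by (2.2), the record also determines $\Psi_\pi(P_\pi(x))$. This proves (4.6).

**Step 3: A common extension.** Whenever $\|w-A_\pi\chi(x)\|\le\delta/4$ for some $\pi$, set $T(x,w):=T_\pi(x)$. By (4.6) this is well-defined.

Let $(x,w)$ and $(x',w')$ be two such points, for $\pi$ and $\pi'$, and let $\Delta$ be their distance. Then
$$\|(A_\pi-A_{\pi'})\chi(x)\|\le\delta/2+O(\Delta/\delta).$$
If $\Delta\le c\delta^2$ with a small absolute constant $c$, then (4.6) gives $T(x,w)=T_{\pi'}(x)$, and the two values of $T$ differ by $O(\Delta/\delta)$. Otherwise they differ by at most $2\le2\Delta/(c\delta^2)$. So $T$ has Lipschitz constant $O(\delta^{-2})$. We extend it to $\mathbb R^{6d}$ by Kirszbraun's theorem and compose the extension with the projection onto the unit ball.

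**Step 4: Approximate fixed points.** Let $\|t-\Phi_A(t)\|\le c_1\delta$ with $c_1\le1/8$. Then $\|w-A_\pi\chi(x)\|\le c_1\delta+\delta/8\le\delta/4$. Hence $T(t)=Zy$ with $y:=\Psi_\pi(P_\pi(x))$. For small $c_1$ we obtain
$$\|P_\pi(x)-y\|_1=\|P_\pi(x)-P_\pi(Zy)\|_1=O(c_1)<\tfrac18 .$$
Lemma 2.4 yields $y=\mathbf 1_\omega$. Consequently $\|\xi(x)-\mathbf 1_\omega\|_1=O(c_1)\le1/32$, and so $\chi(x)=\mathbf 1_\omega$. ∎

Admissibility leaves room for a small Gaussian perturbation of $A_\pi$. This perturbation limits the information in each product, although the products are computed exactly. The proof combines a symmetry argument for permutation inversion, cf. [17], with a relative entropy estimate from adaptive sensing, cf. [2].

**Lemma 4.8.** *Let $0<\beta\le1$, let $\pi$ be uniformly distributed, and let $\Gamma$ be an independent matrix with independent standard normal entries. Suppose that an algorithm makes $n$ adaptive products $v\mapsto(A_\pi+\beta\Gamma)v$ and returns $\pi^{-1}(1)$ with probability at least $0.6$. Then $n\ge\beta^2(N-1)/400$.*

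*Proof.* We may assume that $n\le4N$, that the algorithm is deterministic, and that its query vectors $v_1,\dots,v_n$ are orthonormal. Then $\Gamma v_l$ is standard normal and independent of the earlier answers. Let $\mathbb P_M$ be the law of the answers for the matrix $M+\beta\Gamma$. The chain rule for relative entropy gives
$$\operatorname{KL}(\mathbb P_M\,\|\,\mathbb P_{M'})=\frac1{2\beta^2}\,\mathbb E_M\sum_{l=1}^n\|(M-M')v_l\|^2 .\tag{4.7}$$

Let $i_*:=\pi^{-1}(1)$ and choose $i\ne i_*$ uniformly. Define $A_{\pi,i}$ like $A_\pi$, but with $\operatorname{suc}(i)$ and $\operatorname{pre}(\pi(i))$ replaced by $0$. Then $\|A_\pi-A_{\pi,i}\|_F^2=8$, and the difference is supported on the columns with first index $i$ or $\pi(i)$. Hence
$$\sum_{i\ne i_*}\|(A_\pi-A_{\pi,i})v\|^2\le16\|v\|^2\qquad\text{for all }v.$$
By (4.7) and the inequalities of Pinsker and Jensen, the mean total variation distance between $\mathbb P_{A_\pi}$ and $\mathbb P_{A_{\pi,i}}$ is at most $2\sqrt{n/(\beta^2(N-1))}$.

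Let $\pi'$ arise from $\pi$ by exchanging the values at $i$ and $i_*$. The involution $(\pi,i)\mapsto(\pi',i_*)$ preserves the distribution, exchanges the roles of $i$ and $i_*$, and satisfies $A_{\pi',i_*}=A_{\pi,i}$. Under $\mathbb P_{A_{\pi,i}}$, the outputs $i$ and $i_*$ thus have the same mean probability, which is at most $1/2$. It follows that
$$0.6\le\tfrac12+2\sqrt{n/(\beta^2(N-1))}.\qquad∎$$

#### 4.2.2. Results.

Let $\mathcal E_k(\sigma)$ be the infimum of all $\varepsilon$ for which some deterministic method with $k$ evaluations and no adjoints guarantees $\|H(q)\|\le\varepsilon\|H(0)\|$ on $\mathcal P(\sigma)$. Define $\mathcal E_k^*(\sigma)$ in the same way, allowing $k$ adjoint products in addition.

**Theorem 4.9.** *Let $\sigma_1\le1/4$ and $k\ge1$. Then:*

*1) $\frac1{4000}\,\mathrm{QM}_k\le\mathcal E_k(\sigma)^{1/k}\le3\,\mathrm{QM}_k$.*

*2) $\frac34\,\mathrm{GM}_k\le\mathcal E_k^*(\sigma)^{1/k}\le3\,\mathrm{GM}_k$.*

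*The upper bounds are attained by Algorithm 1 with (E, B) and (E, A), respectively.*

*Proof.* Start Algorithm 1 at $q^0=0$ and $B_0=I$. By Lemma 3.2 and (4.2), Theorem 4.2 2) applies with $\kappa=4/3$. In its proof we now have $\|z_j\|\le1/4$, hence $a\le b/2$, so every trial point is accepted. Thus $q^k=p^{k-1}$ is available after $k$ evaluations and at most $k-1$ adjoint products. This proves both upper bounds. The lower bound in 1) is Lemma 4.6.

For the lower bound in 2) we use the standard weighted shift argument, cf. [18]. Let $C=U=\mathbb R^{3k+1}$, $f=y_1$ and $K=\sum_{j\le k}\sigma_jy_{j+1}y_j^*$, with orthonormal vectors $y_j$ chosen during the run.

At the $j$-th evaluation of $F$, choose $y_j$ orthogonal to its predecessors and to all vectors submitted so far, including the current one. Every answer then involves only vectors that have already been chosen. At the end choose $y_{k+1}$ in the same way. Both of its signs agree with all answers.

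The two solutions $\sum_{j=0}^k(-K)^jy_1$ are $2\,\mathrm{GM}_k^k$ apart, and $\|H(0)\|=1$. By (4.2), $\mathcal E_k^*(\sigma)\ge\frac34\mathrm{GM}_k^k$. ∎

The second main result requires neither smallness nor monotonicity.

**Theorem 4.10.** *Consider normal maps on Euclidean spaces for which $C$ is a polytope of diameter at most five, $F$ is affine, and $B_0-F'$ is dominated by $\sigma$. Then:*

*1) If $\sigma\in\ell^2$, Algorithm 1 with (E, B) reaches $\|H(q)\|\le\varepsilon$ with at most $25\|\sigma\|_{\ell^2}^2\,\varepsilon^{-2}+2$ evaluations. For any $\sigma$, (E, A) does so with $k+1$ evaluations and $k$ adjoint products as soon as $5\,\mathrm{GM}_k\le\varepsilon$.*

*2) Let all $\sigma_j$ be positive and let $a>0$. There is $r=r(a)\in\mathbb N$ such that for all sufficiently small $\varepsilon$ there is a family of these problems, with common $C$ and $B_0=\gamma I$, $\gamma>0$, that has the following properties.*

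- *In each problem $B_0-F'$ has rank at most $r$, the zero is unique, and (4.1) holds with $\kappa=5/\varepsilon$.*
- *Algorithm 1 with (E, A) solves each problem exactly within $r+1$ iterations.*
- *Every randomized method without adjoints that, on each problem, reaches $\|H(q)\|\le\varepsilon$ with probability at least $2/3$ needs at least $\varepsilon^{-2+a}$ evaluations in the worst case.*

*Proof.* **Proof of 1):** Combine Lemma 3.2 with Theorem 4.2 1).

**Proof of 2):** Fix $d\ge4$ with $2(d-3)/(d+9)>2-a$ and put $r:=6d$. The integer $N$ is chosen below. Constants may depend on $d$, but not on $N$ or $\varepsilon$.

*The polytope.* Let $W:=\mathbb R^{6d}$, $Y:=\mathbb R^{2d}\times\mathbb R^{\mathcal V}$ and $\tilde\varepsilon:=c_2\delta^3$ with a small constant $c_2\in(0,1/2)$. Let $S$ be a finite $\tilde\varepsilon$-net of the closed ball of radius four in $W$. For $\lambda$ equal to a small multiple of $\delta^2$, the mapping $g:=\lambda(T,\chi)$ satisfies the hypotheses of Lemma 2.3. The resulting polytope $C\subset U$ does not depend on $\pi$.

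For admissible $A$ define $J_A:U\to W$ by $J_A(t,(x,v),h):=\lambda^{-1}(x,Av)$. Then
$$J_A\varphi(t)=\Phi_A(t)\quad(t\in S),\qquad\|J_A\|=O(\delta^{-2}\sqrt N).$$
Since the columns of $A$ have norm at most $3/2$, the mapping $\Phi_A$ is bounded by four and has Lipschitz constant $O(\delta^{-2})$.

We claim that for all $\tilde q\in U$,
$$\|\tilde q-J_A\Pi_C(\tilde q)\|\le\tilde\varepsilon\quad\Longrightarrow\quad J_A\Pi_C(\tilde q)=\bar t .\tag{4.8}$$
Write $\Pi_C(\tilde q)=\sum_i\alpha_i\varphi(t_i)$ as a convex combination with positive weights. Then $t^*:=J_A\Pi_C(\tilde q)=\sum_i\alpha_i\Phi_A(t_i)$ has norm at most four. Choose $t\in S$ with $\|t-t^*\|\le\tilde\varepsilon$. Lemma 2.3 2) gives $\|t_i-t\|\le20\tilde\varepsilon$ for all $i$. Hence, for small $c_2$,
$$\|t_i-\Phi_A(t_i)\|\le\|t_i-t^*\|+\max_j\|\Phi_A(t_j)-\Phi_A(t_i)\|=O(\delta^{-2}\tilde\varepsilon)\le c_1\delta .$$
Lemma 4.7 yields $\Phi_A(t_i)=\bar t$ for all $i$, which proves (4.8).

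*The family.* Let $\gamma:=\varepsilon/\tilde\varepsilon$ and $F(u):=\gamma(u-J_Au)$, where $A$ ranges over all admissible matrices. The operator $B_0-F'=\gamma J_A$ has rank at most $r$ and norm at most $c_3\,\varepsilon N^{1/2+5/(d-1)}$ for some constant $c_3$. Let $N$ be the largest integer for which this bound does not exceed $\sigma_r$. Then $B_0-F'$ is dominated by $\sigma$. It is also dominated by $(\sigma_1,\dots,\sigma_r,0,\dots)$, so Theorem 4.2 1) gives $H(q^{r+1})=0$ for (E, A).

Given $q$, put $u:=\Pi_C(q)$ and $\tilde q:=u+(q-u)/\gamma$. Then $\Pi_C(\tilde q)=u$ and
$$H(q)=\gamma\big(\tilde q-J_A\Pi_C(\tilde q)\big).$$
By (4.8),
$$\|H(q)\|\le\varepsilon\quad\Longrightarrow\quad\|\tilde q-\bar t\|=\|H(q)\|/\gamma\le\tilde\varepsilon<\delta/2 .\tag{4.9}$$
A zero exists by Brouwer's theorem. It is unique by (4.9), because $\tilde q$ determines $q$. With $\bar u=\Pi_C(\bar t)$, estimate (4.1) for $\kappa=5/\varepsilon$ follows from (4.9) if $\|H(q)\|\le\varepsilon$, and from $\operatorname{diam}C\le5$ otherwise.

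*The number of evaluations.* Draw $A=A_\pi+\beta\Gamma$ as in Lemma 4.8, with $\beta:=c_4\delta/\sqrt{\log N}$. For small $c_4$, a union bound over the entries shows that $A$ is admissible for $\pi$ with probability at least $0.99$.

Each evaluation of $F$ can be simulated by one product with $A$. The points $Z\mathbf 1_v$ are at least $\delta$ apart, so by (4.9) a successful output determines $\omega$ and hence $\pi^{-1}(1)$. A method as in the theorem with $n$ evaluations therefore finds $\pi^{-1}(1)$ with probability at least $0.66$. Lemma 4.8 gives
$$n\ge c\,\frac{N^{1-2/(d-1)}}{\log N}\ge c'\,\frac{\varepsilon^{-2(d-3)/(d+9)}}{\log(1/\varepsilon)},$$
where $c'>0$ depends on $d$ and $\sigma_r$. By the choice of $d$, this exceeds $\varepsilon^{-2+a}$ for small $\varepsilon$. ∎

**Remark 4.11.**

1) For $\sigma\in\ell^2$, the bound in Theorem 4.2 2) for (B) drops below the initial residual after about $4\kappa^2\|\sigma\|_{\ell^2}^2$ iterations. Theorem 4.10 shows that, without adjoints, merely reaching the residual $5/\kappa$ can require $\kappa^{2-o(1)}$ evaluations.

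2) Projections onto polyhedra are piecewise affine, so each problem in $\mathcal P(\sigma)$ with $\sigma_1\le1/4$ satisfies Assumption 3.3. The radius $\delta_0$ is not uniform over the class, however. We do not claim that Theorem 4.3 is optimal when $L$, $\eta$ and $\delta_0$ are fixed.

3) The lower bounds without adjoints rely on nonsymmetric $F'$. By Remark 4.5, affine problems with self-adjoint $F'$ admit the geometric mean rate at two evaluations per iteration.

## 5. Conclusion and outlook.

For affine variational inequalities, the hybrid Broyden method with exact model steps is essentially the best method that uses only values of $F$. This holds among deterministic methods on the contractive class $\mathcal P(\sigma)$, and among randomized methods on polytopes of bounded diameter with positive $\sigma\in\ell^2$. One adjoint product per iteration replaces the quadratic mean of the singular values by the geometric mean, and can reduce the number of evaluations exponentially. The following questions remain open.

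- Does Theorem 4.9 1) hold for randomized methods?
- Does the polynomial lower bound of Theorem 4.10 persist for monotone $F$?
- What is the complexity without adjoints if $C$ is restricted to boxes, as in control-constrained problems?

## REFERENCES

[1] F. Aragón Artacho, A. Belyakov, A. Dontchev, and M. López, *Local convergence of quasi-Newton methods under metric regularity*, Comput. Optim. Appl., 58 (2014), pp. 225–247.

[2] E. Arias-Castro, E. J. Candès, and M. A. Davenport, *On the fundamental limits of adaptive sensing*, IEEE Trans. Inform. Theory, 59 (2013), pp. 472–481.

[3] M. Dereziński, E. N. Epperly, and R. A. Meyer, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842, 2026.

[4] A. Griewank, *The local convergence of Broyden-like methods on Lipschitzian problems in Hilbert spaces*, SIAM J. Numer. Anal., 24 (1987), pp. 684–705.

[5] A. Griewank, S. Schlenkrich, and A. Walther, *A quasi-Newton method with optimal r-order without independence assumption*, Matheon preprint, 2006.

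[6] A. Griewank, S. Schlenkrich, and A. Walther, *Adjoint Broyden a la GMRES*, Matheon preprint, 2007.

[7] D. Halikias, M. E. Hochstenbach, and A. Townsend, *Transpose-free linear algebra*, arXiv:2606.01335, 2026.

[8] J. Han and D. Sun, *Newton and quasi-Newton methods for normal maps with polyhedral sets*, J. Optim. Theory Appl., 94 (1997), pp. 659–676.

[9] M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis, *Exponential lower bounds for finding Brouwer fixed points*, J. Complexity, 5 (1989), pp. 379–416.

[10] N. H. Josephy, *Quasi-Newton methods for generalized equations*, Technical Summary Report, Mathematics Research Center, University of Wisconsin–Madison, 1979.

[11] I. Karmarkar, L. O'Carroll, and A. Sidford, *Solving matrix games with near-optimal matvec complexity*, arXiv:2601.02347, 2026.

[12] G. Kornowski and O. Shamir, *The oracle complexity of simplex-based matrix games*, arXiv:2412.06990, 2024.

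[13] D. Lin, H. Ye, and Z. Zhang, *Explicit superlinear convergence rates of Broyden's methods in nonlinear equations*, arXiv:2109.01974, 2021.

[14] P. K. Lin and Y. Sternfeld, *Convex sets with the Lipschitz fixed point property are compact*, Proc. Amer. Math. Soc., 93 (1985), pp. 633–639.

[15] F. Mannel and A. Rund, *A hybrid semismooth quasi-Newton method for structured nonsmooth operator equations in Banach spaces*, preprint, University of Graz, 2019.

[16] I. Moret, *A note on the superlinear convergence of GMRES*, SIAM J. Numer. Anal., 34 (1997), pp. 513–516.

[17] A. Nayak, *Inverting a permutation is as hard as unordered search*, Theory Comput., 7 (2011), pp. 19–25.

[18] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[19] S. M. Robinson, *Normal maps induced by linear transformations*, Math. Oper. Res., 17 (1992), pp. 691–714.

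[20] S. Schlenkrich, A. Griewank, and A. Walther, *On the local convergence of adjoint Broyden methods*, Math. Program., 121 (2010), pp. 221–247.

[21] W. Wu and C. Fang, *Randomized matvec lower bounds for simplex-based matrix games*, arXiv:2610.02095, 2026.
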